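# A Short Proof of Fast Margin Maximization Rates for Generic and Adversarially Robust Optimization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data, first-order methods for the exponential loss approach a maximal margin classifier whose geometry is set by the method. Wang, Hu, Gentile, Muthukumar and Abernethy proved fast rates of this kind for mirror descent, steepest descent, their accelerated versions, and adversarial training. They rewrite each method as a game between online learners and convert regret into margin. We give a shorter, self-contained proof. The conversion theorem follows from the arithmetic–geometric mean inequality, with a better dependence on the margin. Its hypothesis can then be checked directly on the logarithm of the loss, for the same algorithms and step sizes, without constructing a game.

## 1 Introduction

When the training data are linearly separable, the exponential loss has no minimizer, and the direction in which the iterates diverge depends on the optimizer. Gradient descent selects the Euclidean maximal margin classifier [2, 3]. Steepest descent and mirror descent select its analogues in other norms [4, 5], and adversarial training selects a robust analogue [6].

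The speed of this convergence is harder to determine. In the Euclidean case, the margin gap after $T$ steps was reduced from $O(1/\log T)$ to $\widetilde O(1/\sqrt T)$ [7], then to $O(1/T)$ [8], and with acceleration to $O(1/T^2)$ [9, 10]. Wang, Hu, Gentile, Muthukumar and Abernethy [1] extended the fast rates to other norms and to adversarial training.

Their main theorem says that low-regret play in a regularized bilinear game maximizes the margin. To apply it, they find an equivalent online dynamic for each optimizer and balance the players' regrets against each other. This uses regret bounds for six online algorithms and the strong convexity of entropy. Adversarial training further requires one player per example and a stability lemma for strongly convex sets. They note that it was unclear whether a direct primal argument could give these rates. We supply such an argument.

### 1.1 Main results and techniques

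We prove both the main theorem of [1] and the rates derived from it. Every method outputs a weighted sum $\widetilde w_T=\sum_t\alpha_tw_t$. We show that its unnormalized margin is nearly at least $\frac12\sum_t\alpha_t(\|w_t\|^2+\gamma^2)$, where $\gamma$ is the maximal margin.

- This inequality gives the margin rate in one line, with no separate lower bound on $\|\widetilde w_T\|$.
- For steepest descent, it holds one step at a time. We remove a multiple of the maximal margin classifier from the step and apply the usual smoothness bound to what remains.
- For mirror descent, with or without momentum or acceleration, it follows from one telescoping identity.
- Adversarial training subtracts a norm from $-\log L$, where $L$ is the loss. This adds one error term to the smoothness bound.

| Method | Here | In [1] | Margin gap proved here |
|---|---|---|---|
| Any play with average regret $C_T$ | Thm 1 | Thm 1 | $2C_T/\gamma$ |
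| Mirror descent, step $1/L$ | Thm 2 | Thm 2 | $\frac{2(\log n+2/\lambda)(1+\log T)}{\gamma T}$ |
| Mirror descent, step $t/L$ | Thm 2 | Thm 3 | $\frac{16}{\gamma\lambda T}+\frac{8\log n\log(T+1)}{\gamma T^2}$ |
| Mirror descent with momentum | Thm 3 | Thm 4 | $\frac{4\mathcal V_T/\lambda+8\log n\log(T+1)}{\gamma T^2}$ |
| Steepest descent | Thm 4 | Thm 5 | $\frac{4\log n}{\gamma\lambda T}$ |
| Accelerated methods | Thm 5 | Thm 6 | $\frac{18\log n}{\gamma\lambda T^2}$ |
| $\ell_s$-adversarial training, $s\le2$ | Thm 6 | Thm 8 | $O(\log n/T)$ |
| The same, accelerated | Thm 7 | Thm 9 | $O(\log n/T^2)$ for $s\le 2$; $O(\log n/T)$ for $s>2$ |

*Table 1. Here $n$ is the number of examples, $\lambda$ is the strong convexity constant of the geometry, and $\mathcal V_T$ is defined in Theorem 3. The last two rows hide the dependence on $\gamma$, the dimension and the attack.*

Theorems 1, 2, 3, 5, 6 and 8 of [1] are recovered as stated or improved. We also recover the rates of its Theorems 4 and 9, but not certain printed coefficients that the proofs in [1] do not yield. Sections 4.1 and 5.3 identify these.

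### 1.2 Additional related work

The closest argument is that of Ji and Telgarsky [8]. They compare $-\log L$ with the length of the gradient descent path by analyzing a dual mirror descent. Ji, Srebro and Telgarsky [9] accelerate this approach, and Sakabe [17] takes a dual view of gradient methods on unbounded convex functions. These analyses are Euclidean. Our key inequality is also related to Nesterov's excessive gap condition [11], which Soheili and Peña [12] used to find a separator.

Several ingredients are standard. Lemma 1(c) is the three-point inequality behind accelerated methods [14]. Lemma 3 is the follow-the-leader computation [13] written as an identity, and it does the work of the classifier's regret bound in [1]. Adding the two players' regrets is as in [1, 10]. Passing from margin to direction is a classical use of uniform convexity; see [15] for a related Euclidean bound. Multiples of the maximal margin classifier are common comparators [3]. Our contribution is the short reduction, the shifted steepest descent step, and the observation that these elementary facts give all the rates.

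Recent work also treats momentum mirror descent with decaying steps [18] and adversarial training with constant steps [19]. Those algorithms differ from the ones studied here, and the rates proved for them are slower.

## 2 Preliminaries

**Notation.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$, and let $\Phi=\frac12\|\cdot\|^2$. We call $\Phi$ *$\lambda$-strongly convex* if, for all $u,w$ and $\theta\in[0,1]$,
$$\Phi(\theta u+(1-\theta)w)\le\theta\Phi(u)+(1-\theta)\Phi(w)-\tfrac\lambda2\theta(1-\theta)\|u-w\|^2 .$$
Taking $w=0$ shows that $\lambda\le1$. The only result we import is that, for the norm $\|\cdot\|_q$ with $q\in(1,2]$, this holds with $\lambda=q-1$ [16].

**Basic setting.** Given examples $(x^{(i)},y^{(i)})\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, put $a_i=y^{(i)}x^{(i)}$. The loss, the unnormalized margin and the normalized margin are
$$L(w)=\frac1n\sum_{i=1}^ne^{-\langle a_i,w\rangle},\qquad M(w)=\min_i\langle a_i,w\rangle,\qquad\widetilde\gamma(w)=\frac{M(w)}{\|w\|}.$$
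The function $M$ is positively homogeneous and superadditive.

**Assumption 1.** Every $\|a_i\|_*\le1$, and $\gamma:=\max_{\|w\|\le1}M(w)>0$.

We assume this throughout and fix a maximizer $w^*$. Then $\|w^*\|=1$, $\gamma\le1$, and $M(w)\le\gamma\|w\|$ for all $w$. The *margin gap* of $w$ is $\gamma-\widetilde\gamma(w)$, and its *directional error* is $\big\|w/\|w\|-w^*\big\|$. We take $n\ge2$, since for $n=1$ every method in Section 4 outputs a positive multiple of $w^*$.

All the methods divide the gradient by the loss, so they are ascent methods for $F=-\log L$. We have
$$\nabla F(w)=-\frac{\nabla L(w)}{L(w)}=\sum_ip_i(w)\,a_i,\qquad p_i(w)=\frac{e^{-\langle a_i,w\rangle}}{\sum_je^{-\langle a_j,w\rangle}}.$$
The geometry enters through
$$J(g)=\|g\|_*\operatorname*{argmax}_{\|u\|\le1}\langle g,u\rangle,\qquad G(g,w)=\tfrac12\|g\|_*^2+\tfrac12\|w\|^2-\langle g,w\rangle .$$
Clearly $G\ge0$, $\|J(g)\|=\|g\|_*$ and $G(g,J(g))=0$. Thus $J(g)$ minimizes $\Phi(w)-\langle g,w\rangle$, uniquely if $\Phi$ is strongly convex. The map $J$ is positively homogeneous, and it inverts $\nabla\Phi$ when $\Phi$ is differentiable.

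## 3 One Inequality for Maximizing the Margin

For weights $\alpha_t>0$ and vectors $w_t$, write
$$S_t=\sum_{j=1}^t\alpha_j,\qquad\widetilde w_T=\sum_{t=1}^T\alpha_tw_t,\qquad B_T=\frac12\sum_{t=1}^T\alpha_t\big(\|w_t\|^2+\gamma^2\big).$$
We say that the output $\widetilde w_T$ has *deficit* $C_T$ if
$$M(\widetilde w_T)\ge B_T-S_TC_T.\tag{1}$$

The game in [1] has payoff $\mathcal G(p,w)=\sum_ip_i\langle a_i,w\rangle-\Phi(w)$, where $p$ ranges over probability vectors and $w$ over $\mathbb R^d$. For plays $(p_t,w_t)$, the realized payoffs cancel when the two weighted regrets are added. So the plays have *average regret at most $C_T$* exactly when
$$\max_w\sum_t\alpha_t\mathcal G(p_t,w)-\min_p\sum_t\alpha_t\mathcal G(p,w_t)\le S_TC_T.\tag{2}$$

**Theorem 1.** *Condition (2) implies (1). If (1) holds with $C_T<\gamma^2/2$, then $\widetilde w_T$ has positive margin and*
$$\widetilde\gamma(\widetilde w_T)\ge\sqrt{\gamma^2-2C_T}\ge\gamma-\frac{2C_T}\gamma .$$
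*If also $\Phi$ is $\lambda$-strongly convex, the directional error is at most $\gamma^{-1}\sqrt{8C_T/\lambda}$.*

Theorem 1 of [1] assumes (2) with $C_T\le\gamma^2/4$. It bounds the margin gap by $4C_T/\gamma^2$ and the directional error by $8\sqrt2\,\gamma^{-2}\sqrt{C_T/\lambda}$. Since $\gamma\le1$, it is contained in the statement above. After this section, we verify (1) directly and have no need for (2).

### 3.1 Proof of Theorem 1

The maximum in (2) is at least $S_T\gamma^2/2$, as $w=\gamma w^*$ shows. The minimum equals $M(\widetilde w_T)-\frac12\sum_t\alpha_t\|w_t\|^2$. This gives (1).

Let $\rho=\sqrt{\gamma^2-2C_T}$. By (1), the arithmetic–geometric mean inequality and the triangle inequality,
$$M(\widetilde w_T)\ge\sum_t\alpha_t\frac{\|w_t\|^2+\rho^2}2\ge\rho\sum_t\alpha_t\|w_t\|\ge\rho\|\widetilde w_T\|.$$
The first sum is positive, so $\widetilde w_T\ne0$ and $\widetilde\gamma:=\widetilde\gamma(\widetilde w_T)\ge\rho$. In particular $\rho\le\gamma$, whence $\rho\ge\rho^2/\gamma=\gamma-2C_T/\gamma$.

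Finally, let $u=\widetilde w_T/\|\widetilde w_T\|$ and $m=(u+w^*)/2$. Then $\gamma\|m\|\ge M(m)\ge(\widetilde\gamma+\gamma)/2\ge\sqrt{\widetilde\gamma\gamma}$. Strong convexity at the midpoint gives
$$\frac\lambda4\|u-w^*\|^2\le1-\|m\|^2\le1-\frac{\widetilde\gamma}\gamma\le\frac{2C_T}{\gamma^2}.\qquad\blacksquare$$

## 4 Rates for Generic Methods

In this section $\Phi$ is $\lambda$-strongly convex and $v_0=0$. Each theorem states a deficit $C_T$. Once $C_T<\gamma^2/2$, Theorem 1 gives the margin gap in Table 1 and the corresponding directional error. The proofs are in Section 6.

### 4.1 Mirror descent and momentum

Mirror descent with potential $\Phi$ and step size $\alpha_t/L(v_{t-1})$ is
$$v_t=J\Big(\sum_{j=1}^t\alpha_j\nabla F(v_{j-1})\Big),\qquad\text{with output }\sum_{t=1}^T\frac{\alpha_t}{S_t}v_t.\tag{3}$$

**Theorem 2.** *The output of (3) has deficit*
$$C_T=\frac1{S_T}\sum_{t=1}^T\frac{\alpha_t}{S_t}\Big(\log n+\frac{2\alpha_t}\lambda\Big).$$
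*This is at most $\frac{(\log n+2/\lambda)(1+\log T)}T$ for $\alpha_t=1$, and at most $\frac8{\lambda T}+\frac{4\log n\log(T+1)}{T^2}$ for $\alpha_t=t$.*

For $\lambda=q-1$, these values are below the average regret bounds behind Theorems 2 and 3 of [1]. Both results therefore follow, including their ranges of $T$.

The momentum method adds the term $(t-1)\big(\nabla F(v_{t-1})-\nabla F(v_{t-2})\big)$ to the mirror step $t\nabla F(v_{t-1})$. Summing its updates gives
$$v_t=J\Big(\sum_{j=1}^{t-1}j\nabla F(v_j)+t\nabla F(v_{t-1})\Big),\qquad\text{with output }\sum_{t=1}^T\frac2{t+1}v_t.\tag{4}$$

**Theorem 3.** *Let $\mathcal V_T=\sum_{t=1}^T\|p(v_t)-p(v_{t-1})\|_1^2$. The output of (4) has deficit*
$$C_T=\frac{2\mathcal V_T/\lambda+4\log n\log(T+1)}{T^2}.$$

Theorem 4 of [1] assumes $\gamma^2T^2\ge32\log n\log T+16T/\lambda$. Since $\mathcal V_T\le4T$, this implies $C_T<\gamma^2/2$.

Two details differ from the printed version. First, the output weights in (4) are those required by the equivalence asserted in that theorem, although its algorithm box prints $1/t$. Second, our coefficient of $\mathcal V_T/(\lambda T^2)$ in the margin gap is $4/\gamma$. The proof in [1] gives $8/\gamma^2$, and its statement omits the factor $8$.

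### 4.2 Steepest descent

Steepest descent with step length $\alpha_t\|\nabla L(v_{t-1})\|_*/L(v_{t-1})$ is
$$w_t=J(\nabla F(v_{t-1})),\qquad v_t=v_{t-1}+\alpha_tw_t.\tag{5}$$

**Theorem 4.** *If every $\alpha_t\le\lambda$, then $v_T$ has deficit $C_T=(\log n)/S_T$.*

Theorem 5 of [1] takes $\alpha_t=\lambda/2$ and $T\ge(\lambda+4\log n)/(\lambda\gamma^2)$. Then $C_T<\gamma^2/2$, and the margin gap is at most $\frac{4\log n}{\gamma\lambda T}$, compared with $\frac{\lambda+4\log n}{\gamma^2\lambda T}$ there.

### 4.3 Accelerated generic methods

For any sequence $g_t$, write $\bar g_t=S_t^{-1}\sum_{j=1}^t\alpha_jg_j$, with $S_0=0$ and $\bar g_0=0$. Starting from $w_0=0$, consider
$$z_t=v_{t-1}+\alpha_tw_{t-1},\qquad g_t=\nabla F(z_t),\qquad w_t=J(\bar g_t),\qquad v_t=v_{t-1}+\alpha_tw_t.\tag{6}$$

With $\alpha_t=\lambda t/4$, this describes both accelerated methods of [1], whose output is $\widetilde v_T=4v_T/\lambda$. In the variable $m_t=\frac{t(t+1)}2w_t$, and with $z_1=0$, it is mirror descent with Nesterov acceleration:
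$$z_t=\tfrac\lambda4\widetilde v_{t-1}+\tfrac{\lambda}{2(t-1)}m_{t-1},\qquad m_t=J\Big(\sum_{j\le t}jg_j\Big),\qquad\widetilde v_t=\widetilde v_{t-1}+\tfrac2{t+1}m_t.$$
In the variable $\bar g_t$, it is steepest descent with momentum and an extra gradient:
$$\bar g_t=\tfrac{t-1}{t+1}\bar g_{t-1}+\tfrac2{t+1}g_t,\qquad\widetilde v_t=\widetilde v_{t-1}+tJ(\bar g_t).$$

**Theorem 5.** *For $\alpha_t=\lambda t/4$, the iterate $v_T$ of (6) has deficit $C_T=\frac{9\log n}{\lambda T^2}$.*

Theorem 6 of [1] assumes $\lambda\gamma^2T^2\ge32\log n$. Then $C_T<\gamma^2/2$, and the margin gap is at most $\frac{18\log n}{\gamma\lambda T^2}$, compared with $\frac{32\log n}{\gamma^2\lambda T^2}$ there.

## 5 Rates for Adversarial Training

### 5.1 Basic setting

Here $\|\cdot\|$ is Euclidean, so $\lambda=1$ and $J$ is the identity. Fix $s\in(1,\infty]$, its conjugate exponent $r$, and a radius $\epsilon\ge0$. The attack at a classifier $z$ replaces $a_i$ by $a_i-\xi_i$, where $\xi_i$ maximizes $\langle\xi_i,z\rangle$ subject to $\|\xi_i\|_s\le\epsilon$. Ties may be broken arbitrarily.

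Every example loses the same margin $\epsilon\|z\|_r$, so the weights $p(z)$ do not change. The normalized negative gradient on the attacked data is therefore
$$g_\epsilon(z)=\nabla F(z)-\xi,\qquad\text{where }\xi=\sum_ip_i(z)\xi_i,\quad\|\xi\|_s\le\epsilon,\quad\langle\xi,z\rangle=\epsilon\|z\|_r.$$

Put $M_\epsilon=M-\epsilon\|\cdot\|_r$ and $F_\epsilon=F-\epsilon\|\cdot\|_r$. In this section and its proofs, $\gamma=\max_{\|w\|\le1}M_\epsilon(w)$ denotes the robust margin, which we assume is positive, and $w^*$ attains it. Margins and deficits refer to $M_\epsilon$. The consequences of (1) in Theorem 1 remain valid, because $M_\epsilon$ is also positively homogeneous and superadditive.

Each $w_t$ below is a convex combination of attacked examples. Hence $\langle w_t,w^*\rangle\ge\gamma$ and $\|\widetilde w_T\|\ge\gamma S_T$. Since $B_T\ge\gamma\|\widetilde w_T\|$, inequality (1) now bounds the margin gap by $C_T/\gamma$ for *every* $T\ge1$.

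The bounds use the constants
$$\kappa=\epsilon\max\{1,d^{1/2-1/s}\},\qquad R=1+\kappa,\qquad D=\frac{\epsilon\,d^{1/s-1/2}}{(s-1)\gamma}\quad(\text{for }s\le2).$$
Here $\kappa$ is the largest Euclidean length of a perturbation.

To compare with [1], let $\gamma_2$ be the clean Euclidean margin and put $Q=\frac{\epsilon(d^{1/s-1/2}+\epsilon)}{(s-1)\gamma_2}$. The restrictions on $\epsilon$ in [1] ensure that the clean maximal margin classifier keeps half its margin under attack, so $\gamma\ge\gamma_2/2$. For $s\le2$ we then have $D\le2Q$ and $\epsilon^2\le Q$.

### 5.2 Adversarial training with gradient descent

**Theorem 6.** *Let $s\in(1,2]$, and run (5) with $g_\epsilon$ in place of $\nabla F$ and $\alpha_t=\frac12$. Then $v_T$ has deficit*
$$C_T=\frac{2\log n+4\epsilon^2(2D+1)}T.$$

Under the hypotheses of [1, Theorem 8], the margin gap is thus $O\big((\log n+Q^2)/(\gamma_2T)\big)$, which gives the bound stated there.

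### 5.3 Adversarial training with acceleration

**Theorem 7.** *Run (6) with $g_\epsilon$ in place of $\nabla F$ and $\alpha_t=t/2$. Then $v_T$ has deficit*
$$C_T=\frac{4\log n+16R^2(D+2)}{T^2}\quad\text{if }s\le2,\qquad C_T=\frac{4\log n+16R^2}{T^2}+\frac{16\kappa R}T\quad\text{if }s>2.$$

Under the hypotheses of [1, Theorem 9], the margin gap for $s\le2$ is $O\big((\log n+Q^2)/(\gamma_2T^2)\big)$. This is the bound stated there, up to an absolute constant. We do not claim the printed numerical constant, whose derivation uses $\sum_{t\le T}t/2\ge T^2/2$.

For $s>2$ the margin gap is $O\big((\log n+\kappa^2)/(\gamma_2T)\big)$. The statement in [1] multiplies $\kappa^2$ by a further factor $\epsilon^2$, which its proof does not produce and which we do not claim.

## 6 Proofs of the Rates

### 6.1 Three elementary lemmas

**Lemma 1.** *For all $u,v,z$, with $g=\nabla F(z)$:*

*(a) $F(0)=0$, $\;F(v)\le M(v)+\log n$, and $F(v+u)\ge F(v)+M(u)$.*

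*(b) $\|g\|_*\le1$ and $\langle g,w^*\rangle\ge\gamma$.*

*(c) $F(v)-F(u)\ge\langle g,v-u\rangle-\min\{\frac12\|v-z\|^2,\,2\|v-z\|\}$.*

*Proof.* Part (a) restates $L(0)=1$, $L(v)\ge e^{-M(v)}/n$ and $L(v+u)\le L(v)e^{-M(u)}$. Part (b) holds because $g$ is a convex combination of the $a_i$.

The second derivative of $F$ in a direction $h$ is minus the variance of $\langle a_i,h\rangle$ under the weights $p_i$, so it lies in $[-\|h\|^2,0]$. Also, $F$ is $1$-Lipschitz by (b). Thus the tangent plane at $z$ lies above $F$ at $u$, and exceeds $F$ at $v$ by at most the stated minimum. Subtracting gives (c). ∎

**Lemma 2.** *If $\Phi$ is $\lambda$-strongly convex, then:*

*(a) $G(g,w)\ge\frac\lambda2\|w-J(g)\|^2$.*

*(b) $\|J(g)-J(g')\|\le\frac1\lambda\|g-g'\|_*$ and $G(g,J(g'))\le\frac1{2\lambda}\|g-g'\|_*^2$.*

*Proof.* The function $G(g,\cdot)$ is $\lambda$-strongly convex with minimum $0$ at $J(g)$, which gives (a). For (b), let $\delta=\|J(g)-J(g')\|$. Then
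$$G(g,J(g'))+G(g',J(g))=\langle g-g',J(g)-J(g')\rangle\le\|g-g'\|_*\,\delta .$$
Each term on the left is at least $\lambda\delta^2/2$. Hence $\lambda\delta\le\|g-g'\|_*$, and the first term is at most $\|g-g'\|_*\delta-\lambda\delta^2/2\le\|g-g'\|_*^2/(2\lambda)$. ∎

**Lemma 3.** *If $\langle g_t,w^*\rangle\ge\gamma$ for all $t$, then for any vectors $w_t$,*
$$\sum_{t=1}^T\alpha_t\langle g_t,w_t\rangle\ge B_T+\sum_{t=1}^T\big[S_{t-1}G(\bar g_{t-1},w_t)-S_tG(\bar g_t,w_t)\big].$$

*Proof.* Since $\alpha_tg_t=S_t\bar g_t-S_{t-1}\bar g_{t-1}$, the definition of $G$ shows that $\alpha_t\langle g_t,w_t\rangle$ equals the $t$-th bracket plus
$$\tfrac12\alpha_t\|w_t\|^2+\tfrac12S_t\|\bar g_t\|_*^2-\tfrac12S_{t-1}\|\bar g_{t-1}\|_*^2 .$$
Sum over $t$ and use $\|\bar g_T\|_*\ge\langle\bar g_T,w^*\rangle\ge\gamma$. ∎

### 6.2 Proof of Theorems 2 and 3

Put $w_t=v_t/S_t$, with $\alpha_t=t$ in the case of (4). Both outputs then equal $\widetilde w_T$. Let $g_t=\nabla F(z_t)$, where $z_t=v_{t-1}$ for (3) and $z_t=v_t$ for (4). Lemma 1(a), and Lemma 1(c) with $u=0$, give
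$$M(v_t)\ge\langle g_t,v_t\rangle-\log n-2\|v_t-z_t\|.$$
Multiply by $\alpha_t/S_t$ and sum. By superadditivity of $M$ and Lemma 3,
$$M(\widetilde w_T)\ge B_T-\sum_t\frac{\alpha_t}{S_t}\big(\log n+2\|v_t-z_t\|\big)-\sum_tS_tG(\bar g_t,w_t).$$

For (3), $w_t=J(\bar g_t)$, so the last sum vanishes. Lemmas 1(b) and 2(b) give $\|v_t-z_t\|\le\alpha_t/\lambda$, which yields the deficit in Theorem 2. The special cases use $\sum_{t\le T}\frac1t\le1+\log T$ and $\sum_{t\le T}\frac1{t+1}\le\log(T+1)$.

For (4), $v_t=z_t$ and $w_t=J\big(\bar g_t-\frac t{S_t}(g_t-g_{t-1})\big)$, where $g_0=\nabla F(0)$. By Lemma 2(b),
$$S_tG(\bar g_t,w_t)\le\frac{t^2}{2\lambda S_t}\|g_t-g_{t-1}\|_*^2\le\frac1\lambda\|p(v_t)-p(v_{t-1})\|_1^2 .$$
Theorem 3 follows, since $S_T\ge T^2/2$. ∎

### 6.3 Proof of Theorem 4

Let $g=\nabla F(v_{t-1})$, and split the step as $\alpha_tw_t=h+\alpha_t\gamma w^*$. Lemma 2(a) and $\alpha_t\le\lambda$ give
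$$\langle g,h\rangle=\tfrac{\alpha_t}2(\|w_t\|^2-\gamma^2)+\alpha_tG(g,\gamma w^*)\ge\tfrac{\alpha_t}2(\|w_t\|^2-\gamma^2)+\tfrac12\|h\|^2 .$$
Apply Lemma 1(a) to the part $\alpha_t\gamma w^*$ and Lemma 1(c) to the part $h$:
$$\begin{aligned}F(v_t)&\ge F(v_{t-1}+h)+\alpha_t\gamma^2\\&\ge F(v_{t-1})+\langle g,h\rangle-\tfrac12\|h\|^2+\alpha_t\gamma^2\;\ge\;F(v_{t-1})+\tfrac{\alpha_t}2(\|w_t\|^2+\gamma^2).\end{aligned}$$
Summing gives $M(v_T)+\log n\ge F(v_T)\ge B_T$. ∎

### 6.4 Proof of Theorem 5

Since $v_t-z_t=\alpha_t(w_t-w_{t-1})$, Lemma 1(c) gives
$$F(v_t)-F(v_{t-1})\ge\alpha_t\langle g_t,w_t\rangle-\tfrac12\alpha_t^2\|w_t-w_{t-1}\|^2 .$$
Sum over $t$, and apply Lemmas 3 and 2(a) with $w_t=J(\bar g_t)$:
$$F(v_T)\ge B_T+\frac12\sum_t(\lambda S_{t-1}-\alpha_t^2)\|w_t-w_{t-1}\|^2 .$$
Here $\lambda S_{t-1}-\alpha_t^2=\lambda^2t(t-2)/16$, which is negative only for $t=1$. As $\|w_1\|\le1$, we get $M(v_T)\ge B_T-\log n-\frac1{32}$. Finally, $\frac1{32}\le\frac18\log n$ and $S_T\ge\lambda T^2/8$. ∎

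### 6.5 Proof of Theorem 6

We first record how the attack changes Lemma 1.

**Lemma 4.** *Lemma 1(a) holds for $F_\epsilon$ and $M_\epsilon$. The vector $g=g_\epsilon(z)$ satisfies $\|g\|\le R$, $\langle g,w^*\rangle\ge\gamma$, and*
$$F_\epsilon(v)-F_\epsilon(u)\ge\langle g,v-u\rangle-\tfrac12\|v-z\|^2-b,$$
*where $b\le2\kappa\|v-z\|$. If $s\le2$ and $\langle z,w^*\rangle\ge\gamma S$ for some $S>0$, then also $b\le\frac D{2S}\|v-z\|^2$.*

*Proof.* The first claim follows from the triangle inequality for $\|\cdot\|_r$. The bounds on $g$ hold because it is a convex combination of attacked examples. Since $\langle\xi,u\rangle\le\epsilon\|u\|_r$, Lemma 1(c) gives the display with $b=\epsilon\|v\|_r-\langle\xi,v\rangle$. As a function of $v$, this is $2\kappa$-Lipschitz and vanishes at $z$.

For the last claim, let $J_s$ and $G_s$ be the maps $J$ and $G$ for the norm $\|\cdot\|_s$. Then $\xi=\epsilon J_s(z)/\|z\|_r$, and Lemma 2(b) with $\lambda=s-1$ gives
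$$b=\frac\epsilon{\|z\|_r}\big(\|v\|_r\|z\|_r-\langle v,J_s(z)\rangle\big)\le\frac{\epsilon\,G_s(v,J_s(z))}{\|z\|_r}\le\frac{\epsilon\|v-z\|_r^2}{2(s-1)\|z\|_r}.$$
Now use $\|v-z\|_r\le\|v-z\|$ and $\|z\|_r\ge d^{1/2-1/s}\|z\|\ge d^{1/2-1/s}\gamma S$. ∎

As in Section 6.3, let $h=\frac12(w_t-\gamma w^*)$. Then $\langle w_t,h\rangle=\frac14(\|w_t\|^2-\gamma^2)+\|h\|^2$. The same two steps, with Lemma 4 in place of Lemma 1, give
$$F_\epsilon(v_t)\ge F_\epsilon(v_{t-1})+\tfrac14(\|w_t\|^2+\gamma^2)-\big(b_t-\tfrac12\|h\|^2\big).$$
The last parenthesis is always at most $2\epsilon\|h\|-\frac12\|h\|^2\le2\epsilon^2$. It is nonpositive for $t>2D+1$, by Lemma 4 with $S=(t-1)/2>D$. Hence
$$M_\epsilon(v_T)\ge B_T-\log n-2\epsilon^2(2D+1).$$
Since $S_T=T/2$, the theorem follows. ∎

### 6.6 Proof of Theorem 7

The step size $t/2$ is slightly too large for the coefficients in Section 6.4 to be nonnegative. We compensate by evaluating $F_\epsilon$ at shifted points, as in the textbook proof that gradients of smooth convex functions are co-coercive.

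Let $e_t=v_t-z_t=\frac t2(w_t-w_{t-1})$. From $w_t=\bar g_t$ and $S_t=t(t+1)/4$ we obtain
$$g_t-w_{t-1}=\tfrac{t+1}te_t,\qquad g_t-w_t=\tfrac{t-1}te_t .$$
In particular, $\|e_t\|\le2R$ and $\|e_1\|\le R/2$. Set $h_0=h_T=0$, and for $1\le t<T$ set
$$h_t=e_t+g_{t+1}-g_t=\tfrac{t+2}{t+1}e_{t+1}+\tfrac1te_t.\tag{7}$$

Apply Lemma 4 with $v=v_t-h_t$, $u=v_{t-1}-h_{t-1}$ and $z=z_t$, and call the error term $b_t$. Here $v-z=e_t-h_t$ has norm at most $2R$. Summation by parts gives $\sum_t\langle g_t,h_{t-1}-h_t\rangle=\sum_t\langle h_t-e_t,h_t\rangle$. Therefore
$$\begin{aligned}F_\epsilon(v_T)&\ge\sum_t\Big[\alpha_t\langle g_t,w_t\rangle+\langle h_t-e_t,h_t\rangle-\tfrac12\|e_t-h_t\|^2-b_t\Big]\\&=\sum_t\Big[\alpha_t\langle g_t,w_t\rangle+\tfrac12\|h_t\|^2-\tfrac12\|e_t\|^2-b_t\Big]\\&\ge B_T+\frac12\sum_t\Big(\|h_t\|^2-\frac{\|e_t\|^2}t\Big)-\sum_tb_t .\end{aligned}$$
The last step is Lemma 3, where $S_{t-1}G(\bar g_{t-1},w_t)=\frac{t-1}{2t}\|e_t\|^2$.

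By (7), $\|e_{t+1}\|\le\|h_t\|+2R/t$, so $\|e_{t+1}\|^2/(t+1)\le\|h_t\|^2+4R^2/t^2$. The middle term is thus at least $-\frac12\big(\frac14+\frac{4\pi^2}6\big)R^2\ge-4R^2$. Hence
$$M_\epsilon(v_T)\ge B_T-\log n-4R^2-\sum_tb_t .$$

For every $s$, we have $b_t\le4\kappa R\le 4R^2$. For $s\le2$ and $t\ge2$, the bound $\langle z_t,w^*\rangle\ge\gamma S_t$ also gives $b_t\le\frac{8DR^2}{t(t+1)}$. So $\sum_tb_t\le4\kappa RT$ in general, and $\sum_tb_t\le4R^2(1+D)$ when $s\le2$. Both deficits follow from $S_T\ge T^2/4$. ∎

### 6.7 Recovering the online dynamics

The rate theorems of [1] also assert that each method coincides with an online dynamic. We did not use this, but it can be read off from our formulas. The identity
$$\sum_ip_i\langle a_i,z\rangle+\mathrm{KL}(p\,\|\,\mathbf 1/n)=F(z)+\mathrm{KL}(p\,\|\,p(z))$$
shows that each entropy-regularized player in [1] chooses $p(z)$. Each classifier player minimizes a function $\Phi(w)-\langle g,w\rangle$, and so chooses $J(g)$. With the parameters of [1], the arguments in round $t$ are:

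| Method | $z$ | $g$ |
|---|---|---|
| (3) | $S_{t-1}w_{t-1}$ | $\bar g_t$ |
| (4) | $S_tw_t$ | $(S_{t-1}\bar g_{t-1}+tg_{t-1})/S_t$ |
| (5) | $\widetilde w_t$ | $\nabla F(\widetilde w_{t-1})$ |
| (6) | $z_t$ | $\bar g_t$ |

By induction on $t$, the dynamics generate our sequences $w_t$. The same holds in adversarial training, where each additional player solves the linear problem that defines the attack at $z$.

## 7 Future Directions

The rates depend on the loss only through the properties in Lemma 1, together with the formula for $\nabla F$ in Theorem 3. Extending them to another loss therefore amounts to finding a soft margin with these properties. The argument does not address norms whose square is not strongly convex, or the last iterate of (3). For $s>2$, a faster accelerated rate would follow from any sublinear bound on the sum $\sum_tb_t$ in Section 6.6.
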